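# The Depth of the General Solution of an Integer Programme over a Cone with a Fixed Prime-Power Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a pure Integer Linear Programme over a simplicial Cone (ILPC) is a function of its integer right-hand side. It can be written as a finite disjunction over correction terms, or as one formula of nested roundings. We determine how deep the nesting must be, in the worst case, when the correction terms obey $k$ independent congruences to a fixed prime-power modulus $q$. The determinant is then $\Delta=q^k$, and the number of variables is unrestricted. The answer is $\Delta^{\kappa+o(1)}$, where $\kappa<1$ is the exponent in the cap set theorem. For $q=2$ it is $0.918\ldots$. The same exponent governs the largest Chvátal rank of these cones and the largest number of digits in a facet coefficient of their corner polyhedra.

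## 1 Introduction

An ILPC is what remains of an integer programme when only the constraints of an optimal LP basis are kept. Williams [20] describes its general solution by projection. The result is a finite disjunction, in which each right-hand side receives a correction term subject to congruences. In the pure integer case the disjunction can be removed. The normal form used in [20] comes from [19], where it serves to express the optimal value as a Chvátal function, that is, a formula of nested roundings (see Blair and Jeroslow [1]). We ask how shallow such a formula can be made, by any method.

In general the depth can be proportional to the determinant $\Delta$. The cone at the apex of Chvátal's triangle already needs depth at least $\Delta/4$ (see [18, Chapter 23]). That example has one congruence with a large modulus. We consider the opposite case, of $k$ congruences to a fixed prime power $q$. Put

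$$\theta_q=\min_{0<x\le1}\,(1+x+\dots+x^{q-1})\,x^{-(q-1)/3}<q .$$

We show (Theorem 7) that, for large $k$, the worst-case depth lies between

$$\theta_q^{\,k}e^{-O(\sqrt k)}\qquad\text{and}\qquad O(k^5\theta_q^{\,k}).$$

Both bounds are $\Delta^{\kappa+o(1)}$ with $\kappa=\log_q\theta_q$. For example, over all integer matrices with half-integral inverse the exponent is exactly $\log_23-2/3$.

Depth is closely related to Chvátal rank. Cook, Gerards, Schrijver and Tardos [3] bound the rank independently of the right-hand side, but their bound is at least exponential in the dimension. For polytopes in the $n$-dimensional unit cube, Eisenbrand and Schulz [6] prove $O(n^2\log n)$, Rothvoß and Sanità [16] prove $\Omega(n^2)$, and Del Pia [5] has closed the gap. The integer hulls of cones are the corner polyhedra of Gomory [8]. Köppe and Zhou [10] study the size of their facet coefficients for cyclic groups. For a fixed modulus we know of no earlier bound on the rank, upper or lower, that is a positive power of $\Delta$.

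We use the halving of objectives from [6], and a simple form of the surviving-point argument from [16]. The constant $\theta_q$ comes from the cap set problem, through Croot, Lev and Pach [4], Ellenberg and Gijswijt [7] and Blasiak et al. [2]. Our lower bound uses the matching construction of Kleinberg, Sawin and Speyer [9]. Continuous variables are not considered.

Let $A$ be a non-singular integer $n\times n$ matrix with $\Delta=|\det A|\ge2$. Let $b$ be integer and $c$ rational, with $w=cA^{-1}\ge0$. The model is

$$\mathbf{M1}:\quad \text{Min } cx\quad\text{subject to}\quad Ax\ge b,\quad x\in\mathbb Z^n .$$

We take the surpluses $u=Ax-b$ as correction terms. In the group $G=\mathbb Z^n/A\mathbb Z^n$, of order $\Delta$, let $g_i$ be the class of the $i$th unit vector and $g$ the class of $-b$. The model becomes

$$\mathbf{M2}:\quad \text{Min } w\cdot u\quad\text{subject to}\quad \sum_i u_ig_i=g,\quad u\ge0,\quad u\in\mathbb Z^n .$$

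Write $\varphi_w(g)$ for its value, so that **M1** has value $w\cdot b+\varphi_w(g)$. Every list $g_1,\dots,g_n$ generating $G$ arises in this way: take the columns of $A$ to be a basis of the integer relations among the $g_i$. Our case is $G\cong\mathbb Z_q^k$. For prime $q$ this says just that $qA^{-1}$ is an integer matrix.

Call a vector $w$ *admissible* if $w_i\equiv\chi(g_i)\pmod 1$ for all $i$, for some character $\chi:G\to\mathbb R/\mathbb Z$. Equivalently, $wA$ is integer. The admissible vectors form a group containing $\mathbb Z^n$.

We derive inequalities $w\cdot u\ge F(g)$, in which $F$ is a function on $G$.

- Those of *depth* $0$ have $w\ge0$ and $F=0$.
- If $w$ is admissible, *rounding* raises each $F(g)$ to the least number, not below it, that is congruent to $\chi(g)$.
- Those of depth $t+1$ are the non-negative combinations of inequalities of depth $t$ and of their roundings.

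In terms of **M1** this is the usual Chvátal procedure, with $b$ left symbolic. Thus $w\cdot b+F(g)$ is a Chvátal function of $b$ with at most $t$ levels of rounding. The *depth of the model* is the least $t$ for which $w\cdot u\ge\varphi_w(g)$ has depth $t$.

For fixed $g$, the inequalities of depth $t$ define the $t$th Chvátal closure $P^t$, and finitely many of them suffice [18]. Let $P_I$ be the convex hull of the feasible solutions of **M2**. The *rank* is the least $t$ with $P^t=P_I$. For $w\ge0$ put

$$f_t(w)=\min\{w\cdot u:u\in P^t\}.$$

This function is concave and positively homogeneous. By LP duality, some inequality $w\cdot u\ge F$ of depth $t$ has $F(g)=f_t(w)$.

We begin with the upper bound. Let $E$ be a positive integer with $EG=0$, and put $L=\lceil E\log_2\Delta\rceil$. The first theorem is essentially due to Gomory [8].

**Theorem 1** *Every vertex $u$ of $P_I$ has $\|u\|_1\le L$. Every element of the subgroup generated by some of the $g_i$ is a sum of at most $L$ of those $g_i$, repetitions allowed.*

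**Proof.** Suppose distinct integer vectors $0\le u',u''\le u$ have the same sum in $G$. Then $u\pm(u'-u'')$ are both feasible, so $u$ is not a vertex. A vertex therefore has entries below $E$, and at most $\log_2\Delta$ of them are non-zero. For the second statement, apply the first to the subgroup. ∎

Next we show that every round makes a definite amount of progress. Fix $g$ and $N\ge1$, and consider the following affine functions $\ell(w)$:

$$w\cdot u\quad(u\text{ a vertex of }P_I),\qquad\qquad N-w_i/4\quad(1\le i\le n).$$

There are at most $(n+1)^{L+1}$ of them. Let $M_N(w)$ be their minimum, and smooth it in the usual way:

$$\psi_N(w)=-\tau\ln\sum_\ell e^{-\ell(w)/\tau},\qquad \tau=270L^2 .$$

With $D=\tau(L+1)\ln(n+1)$ we have, for $w\ge0$,

$$M_N(w)-D\le\psi_N(w)\le M_N(w)\le\varphi_w(g).\tag{1}$$

The gradient $v$ of $\psi_N$ at $w$ is a weighted average of the gradients of the $\ell$. Hence $\|v\|_1\le L$ and $v_i\ge-1/4$. The second derivative in a direction $y$ is $-1/\tau$ times the weighted variance of the numbers $\nabla\ell\cdot y$. Therefore

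$$\psi_N(w+y)\ge\psi_N(w)+v\cdot y-L^2\|y\|_\infty^2/(2\tau).\tag{2}$$

**Theorem 2** *If $a\ge5L$ and $f_t\ge\psi_N-a$ for all $w\ge0$, then $f_{t+1}\ge\psi_N-a+1/120$ for all $w\ge0$.*

**Proof.** Fix $w\ge0$ and a feasible solution $u^0$. Put $\rho=\psi_N(w)-a$ and $I=\{i:w_i<2\}$. Define the linear function

$$\Theta(y,\lambda)=\lambda\rho+v\cdot(y-\lambda w)-y\cdot u^0 .$$

Call $(y,\lambda)$ a *step* if $y$ is admissible, $0\le\lambda\le1$, $y_i=0$ for $i\in I$, and $|y_i-\lambda w_i|\le1$ for $i\notin I$.

(i) *For some step, $\Theta$ is at distance at least $1/10$ from the integers.*

Suppose not. Unit vectors, with $\lambda=0$, show that each $v_i$ with $i\notin I$ has the form $\bar u_i+\delta_i$, with $\bar u_i$ integer and $|\delta_i|<1/10$. Since $v_i\ge-1/4$, we have $\bar u_i\ge0$. Put $\bar u_i=\delta_i=0$ on $I$.

Keeping $\lambda=0$, build up $y=\operatorname{sign}\delta$ one coordinate at a time. The number $y\cdot\delta\equiv\Theta(y,0)$ grows by less than $1/10$ each time, and stays within $1/10$ of an integer. Hence $\|\delta\|_1<1/10$.

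Let $G_I$ be the subgroup generated by the $g_i$ with $i\in I$, and let $h=\sum\bar u_ig_i-g$. For a character $\chi$ vanishing on $G_I$, choose $y_i\in[0,1)$ congruent to $\chi(g_i)$. Then $(y,0)$ is a step and $\Theta(y,0)\equiv y\cdot\delta+\chi(h)$. So $\chi(h)$ is within $1/5$ of zero. These values $\chi(h)$ form a subgroup of $\mathbb R/\mathbb Z$, which must therefore be trivial. Thus $h\in G_I$. By Theorem 1 we can make $\bar u$ feasible by adding at most $L$ units in coordinates from $I$. This gives

$$\varphi_w(g)\le w\cdot\bar u+2L .$$

Now take the steps with $y_i=\lfloor\lambda w_i\rfloor$ outside $I$. Modulo $1$, $\Theta(y,\lambda)$ is within $1/10$ of $\lambda\nu$, where

$$\nu=\rho-v\cdot w+\delta\cdot w=\rho-w\cdot\bar u-\sum_{i\in I}v_iw_i .$$

So $\lambda\nu$ is within $1/5$ of an integer for every $\lambda\in[0,1]$, whence $|\nu|\le1/5$. It follows that $w\cdot\bar u\le\rho+2L+1/5$. Then $\varphi_w(g)<\rho+5L\le\psi_N(w)$, contrary to (1).

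(ii) *Averaging.*

Let $(y^*,\lambda^*)$ be a step as in (i). Round the entries of $2w$ up or down at random, to obtain an integer vector $y^0$ with mean $2w$. Independently choose $j$ uniformly from $\{-1,0,1\}$, and put

$$y=y^0+jy^*,\qquad\lambda=2+j\lambda^* .$$

Then $y$ is admissible, $\lambda\ge1$ and $\|y-\lambda w\|_\infty\le3$. Also $y\ge0$, since $y_i=y^0_i$ on $I$ and $y_i\ge\lambda w_i-2$ elsewhere. By homogeneity and (2),

$$f_t(y)\ge\lambda\big(\psi_N(y/\lambda)-a\big)\ge y\cdot u^0+\Theta(y,\lambda)-\tfrac1{60}.$$

Rounding gives $f_{t+1}(y)\ge y\cdot u^0+\lceil\Theta(y,\lambda)-\frac1{60}\rceil$.

For fixed $y^0$, the arguments of this ceiling for $j=0$ and $j=1$ differ by $\Theta(y^*,\lambda^*)$. At least one of them is therefore raised by $1/10$ or more, and the mean gain is at least $1/30$. The mean of $y\cdot u^0+\Theta(y,\lambda)$ is $2\rho$. By concavity,

$$2f_{t+1}(w)=f_{t+1}(2w)\ge2\rho-\tfrac1{60}+\tfrac1{30}.$$

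∎

**Theorem 3** *Let $W\ge1$, and let $w$ be integer with $0\le w_i\le W$. Then $w\cdot u\ge\varphi_w(g)$ has depth $O(D\log(DW))$, with an absolute implied constant.*

**Proof.** (i) *One right-hand side.*

Fix $g$. Initially $f_0=0\ge\psi_1-5L$. Suppose $f_t\ge\psi_N-5L$. Then (1) gives

$$f_t(y)=2f_t(y/2)\ge M_{2N}(y)-2D-10L\ge\psi_{2N}(y)-2D-10L$$

for all $y\ge0$. By Theorem 2, a further $O(D)$ rounds improve this to $\psi_{2N}-5L$.

Put $K=2(D+5L)$ and repeat until $N\ge2KLW$. Since $\varphi_w(g)\le LW$, we then have $M_N(Kw)=K\varphi_w(g)$. Hence $f_t(w)\ge\varphi_w(g)-1/2$, and one more round gives $\varphi_w(g)$ exactly. The total, $t_0=O(D\log(DW))$, serves for every $g$ and every $w$ of the stated kind.

(ii) *All right-hand sides at once.*

By (i), for each $h\in G$ there is an inequality $w\cdot u\ge F_h$ of depth $t_0$ with $F_h(h)=\varphi_w(h)$. Suppose $w\cdot u\ge F$ has depth $t\ge t_0$, with $F$ integer-valued. For small $\eta>0$, the function $\lceil(1-\eta)F+\eta F_h\rceil$ equals $F+1$ where $F_h>F$, and equals $F$ elsewhere. Average these functions over $h$ and round again. The result is $F+1$ wherever $F<\varphi_w$, and $F$ elsewhere. Thus two rounds reduce every remaining gap by one.

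Let $w'=\lfloor w/2\rfloor$. From $w'\cdot u\ge\varphi_{w'}$ we obtain $w\cdot u\ge2\varphi_{w'}$ without rounding. Evaluating $w$ at an optimal vertex for $w'$ shows that $\varphi_w\le2\varphi_{w'}+L$. So each binary digit of $w$ costs at most $2L$ further rounds, and the depth is at most $t_0+2L(1+\log_2W)$. ∎

It remains to show that objectives with few digits are enough. Call $\pi:G\to\mathbb R_{\ge0}$ *subadditive* if $\pi(0)=0$ and $\pi(h+h')\le\pi(h)+\pi(h')$ for all $h,h'$. These functions form a pointed polyhedral cone. Cramer's rule alone bounds the values on an extreme ray by $O(\Delta)$ digits. The next theorem does better. It uses Petrov's group-ring form [15] of the cap set argument, and the ordering argument of Sawin and Tao [17].

**Theorem 4** *Let $G=\mathbb Z_q^k\times G'$, where $q$ is a power of a prime $p$, and put $s=\theta_q^k|G'|$. Every extreme ray of the subadditive cone is generated by an integer-valued function with values at most $2(24\Delta)^{2s+2}$.*

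**Proof.** (i) *A large subspace whose cube is zero.*

Subtracting $1$ from each standard generator of $\mathbb Z_q^k$ identifies the group ring $\mathbb F_p[G]$ with

$$\mathbb F_p[G'][t_1,\dots,t_k]/(t_1^q,\dots,t_k^q).$$

Let $V$ be the span, over $\mathbb F_p[G']$, of the monomials of degree greater than $(q-1)k/3$. The product of any three elements of $V$ is zero.

For $0<x\le1$, the number of remaining monomials is at most the sum of $x^{\deg-(q-1)k/3}$ over all monomials. For the best $x$ this sum is $\theta_q^k$. So $V$ has codimension at most $s$ over $\mathbb F_p$.

(ii) *A few values meet all the tight constraints.*

Let $\pi$ be extreme, scaled to have maximum $1$. Given a total order on $G$, call $h$ *leading* if it is the greatest element in the support of some member of $V$. By Gaussian elimination, all but at most $s$ elements are leading.

We use two orders. In the first, $\pi(h)$ is non-decreasing. In the second, $-\pi(-h)$ is non-decreasing. *Mark* the values $0$ and $1$, the value $\pi(h)$ for each non-leading $h$ of the first order, and the value $\pi(-h)$ for each non-leading $h$ of the second. At most $2s+2$ values are marked.

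Whenever $h_1+h_2+h_3=0$ we have

$$\pi(h_1)+\pi(h_2)-\pi(-h_3)\ge0.\tag{3}$$

We claim that, if equality holds, one of these three values of $\pi$ is marked. Compare triples coordinatewise, using the first order twice and then the second. Replace the given triple by a minimal zero-sum triple below or equal to it. None of the three terms in (3) increases, and their sum remains non-negative, so none of them changes.

If $h_1,h_2,h_3$ were now all leading, we could multiply three corresponding members of $V$. By minimality, the coefficient of the group identity in the product would consist of a single non-zero term. This contradicts (i), and proves the claim.

(iii) *Elimination of the other values.*

Introduce one unknown for each distinct value of $\pi$. Impose all the equalities that hold in (3), and fix the unknowns for the values $0$ and $1$. As $\pi$ is extreme, this system has a unique solution. By (ii), each equation has at most two unmarked terms.

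Join two distinct unmarked unknowns if they share an equation. Choose a root and a spanning tree in each component. Following the tree, each unmarked unknown is $\pm$ its root plus an integer linear form in the marked unknowns, of $\ell_1$-norm at most $\Delta$.

After this substitution, each equation contains at most one root, with coefficient $0,\pm1$ or $\pm2$, and a form of norm at most $3\Delta$. By uniqueness, every root has a non-zero coefficient somewhere. Hence twice any unknown is an integer form in the marked unknowns, of norm at most $8\Delta$.

Substitute these forms into the doubled equations. We obtain an integer system in the marked unknowns alone, with a unique solution and rows of norm at most $24\Delta$. By Cramer's rule and Hadamard's inequality, the marked values have a common denominator at most $(24\Delta)^{2s+2}$. Twice this denominator serves for all the values. ∎

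We turn to the lower bound. The next theorem shows that a fractional point can approach a face only at a limited rate.

**Theorem 5** *Let $u^1,\dots,u^\mu$ be feasible solutions of* **M2**, *with average $\bar u$. Let $d$ be a vector and $H>0$ a number such that:*

*(a) $\bar u-d/\mu\ge0$, and $\bar u-\varepsilon d\notin P_I$ for every $\varepsilon>0$;*

*(b) if $w$ is admissible and all the $w\cdot u^j$ are equal, then $w\cdot d$ is an integer multiple of $H$.*

*Then $P^t\ne P_I$ whenever $2(\mu+1)^t\le H$.*

**Proof.** Suppose $\bar u-\varepsilon d\in P^t$ and $\varepsilon H\ge2$. Put $\varepsilon'=\varepsilon/(\mu+1)$. The point $\bar u-\varepsilon'd$ lies in $P^t$ by convexity. We show that it satisfies each rounded inequality $w\cdot u\ge\beta$ of the next round.

If $w\cdot d\le0$, this follows from $w\cdot\bar u\ge\beta$. If $(\varepsilon-\varepsilon')\,w\cdot d\ge1$, it follows because rounding raises a right-hand side by less than $1$.

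Otherwise $0<w\cdot d<1/(\mu\varepsilon')\le2/\varepsilon\le H$. By (b), the numbers $w\cdot u^j$ are not all equal. They differ by integers, so

$$\beta\le\min_jw\cdot u^j\le w\cdot\bar u-1/\mu<w\cdot(\bar u-\varepsilon'd).$$

Thus $\bar u-\varepsilon'd\in P^{t+1}$. Starting from $\varepsilon=1/\mu$, the result follows by induction and (a). ∎

To make $H$ large we force $qw\cdot d$ to be divisible by many numbers, using a small block of variables for each number. The blocks must not interfere with one another in the group. For this we use the following result of Kleinberg, Sawin and Speyer [9], which rests on a lemma proved by Norin [13] and Pebody [14].

> For fixed $q\ge2$ and large $k'$, the group $\mathbb Z_q^{k'}$ contains triples $(\alpha_j,\beta_j,\gamma_j)$, $0\le j\le m$, with $m\ge\theta_q^{k'}e^{-O(\sqrt{k'})}$, such that $\alpha_i+\beta_j+\gamma_l=0$ if and only if $i=j=l$.

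In particular, the $\alpha_j$ are distinct.

**Theorem 6** *Fix $q\ge2$. For every large $k$ there is a model* **M2** *with $G=\mathbb Z_q^k$, with $e^{O(k)}$ variables, and with rank at least $\theta_q^ke^{-O(\sqrt k)}$.*

**Proof.** (i) *The model.*

Put $r=2\lceil k\log_2q\rceil+1$ and $J=\{0,\dots,r\}$. Let $h$ be least with $q^h>(r+1)^4$. Identify each of the label sets $J$, $J\cup\{*\}$ and $J^4\cup\{*\}$ with a subset of $\mathbb Z_q^h$. Write

$$G=\mathbb Z_q^{k'}\times(\mathbb Z_q^h)^3\times\mathbb Z_q^4,\qquad k'=k-O(\log k),$$

and take the above triples in the first factor.

For $1\le j\le m$ choose integers $\sigma_j(0)=0,\ \sigma_j(1)=1,\dots,\sigma_j(r)=j$, in which every term after the first two is a sum of two earlier terms, possibly the same one. Such a sequence comes from the binary expansion of $j$, padded by additions of $0$. Put $Q_0=J^4$, and for $j\ge1$ put

$$Q_j=\{(x,y,x',y')\in J^4:\ \sigma_j(x)+\sigma_j(y)=\sigma_j(x')+\sigma_j(y')\}.$$

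The *permitted* triples of labels are $(0,*,*)$, $(r,*,*)$, and the triples $(x,y,z)$ in which $z\in J^4$ begins or ends with the pair $(x,y)$. The variables are as follows, where $e_1,\dots,e_4$ are the unit vectors of $\mathbb Z_q^4$.

| Variable | Range | Group element |
|---|---|---|
| $X_{j,x}$ | $0\le j\le m,\ x\in J$ | $(\alpha_j;\ x,0,0;\ e_1)$ |
| $Y_{j,y}$ | $0\le j\le m,\ y\in J$ | $(\beta_j;\ 0,y,0;\ e_2)$ |
| $Y_*$ | | $(0;\ 0,*,0;\ e_2)$ |
| $Z_{j,z}$ | $0\le j\le m,\ z\in Q_j$ | $(\gamma_j;\ 0,0,z;\ e_3)$ |
| $Z_{j,*}$ | $1\le j\le m$ | $(-\alpha_j;\ 0,0,*;\ e_3)$ |
| $S_{x,y,z}$ | $(x,y,z)$ permitted | $(0;\ -x,-y,-z;\ e_4)$ |

Add $k$ extra variables whose elements generate $G$. The right-hand side is $g=(0;\,0,0,0;\,e_1+e_2+e_3+e_4)$. We use the name of a variable also for its unit vector.

A solution without extra variables needs at least one variable of each of the four kinds. Call it *short* if its entries sum to $4$. In a short solution the labels must agree with those of $S$, and the first component then forces a common index $j$. So the short solutions are exactly

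$$X_{j,x}+Y_{j,y}+Z_{j,z}+S_{x,y,z}\qquad(z\in Q_j,\ (x,y,z)\text{ permitted}),\tag{4}$$

$$X_{j,x}+Y_*+Z_{j,*}+S_{x,*,*}\qquad(j\ge1,\ x\in\{0,r\}).\tag{5}$$

Their number $\mu$ is $e^{O(k)}$, as is the number of variables. We apply Theorem 5 to these solutions, with

$$d=X_{1,r}-X_{1,0}-X_{0,r}+X_{0,0}.$$

(ii) *Condition (a).*

Each variable in $d$ occurs in a short solution, so $\bar u-d/\mu\ge0$. The point $\bar u-\varepsilon d$ is zero on the extra variables, and its entries sum to $4$. If it lay in $P_I$, it would therefore be a convex combination of short solutions.

Define a linear function $\omega$ as follows. For $j\ge1$ and $z=(x,y,x',y')\in Q_j$ put

$$\omega(X_{j,x})=\frac{\sigma_j(x)}j,\qquad\omega(Y_{j,y})=\frac{\sigma_j(y)}j,\qquad\omega(Z_{j,z})=-\frac{\sigma_j(x)+\sigma_j(y)}j .$$

Put $\omega(S_{r,*,*})=-1$, and let $\omega$ vanish on all other variables. Then $\omega$ is zero on (4) and (5), while $\omega(d)=1$. Hence $\bar u-\varepsilon d\notin P_I$.

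(iii) *Condition (b).*

Let $w$ be admissible and constant on the short solutions. Since $qG=0$, the vector $qw$ is integer. For $j\ge1$ put

$$\xi_j(x)=w\cdot(X_{j,x}-X_{j,0}-X_{0,x}+X_{0,0}),$$

and define $\eta_j(y)$ in the same way from the $Y$ variables. Thus $\xi_j(0)=\eta_j(0)=0$.

Let $z=(x,y,x',y')\in Q_j$. Equate the costs of the two solutions (4) with this $z$ in block $j$, do the same in block $0$, and subtract. The $Z$ and $S$ terms cancel, leaving

$$\xi_j(x)+\eta_j(y)=\xi_j(x')+\eta_j(y').$$

The quadruples $(x,0,0,x)$ give $\xi_j=\eta_j$. The quadruples $(x,0,x',y')$ then give $\xi_j(x)=\sigma_j(x)\xi_j(1)$, by induction on $x$. In particular $\xi_j(r)=j\,\xi_j(1)$.

By (5), $w\cdot(X_{j,r}-X_{j,0})$ is the same for all $j\ge1$. Hence

$$w\cdot d=\xi_j(r)=j\,\xi_j(1)\qquad(1\le j\le m).$$

So (b) holds with $H=\operatorname{lcm}(1,\dots,m)/q$. For $m\ge7$ this least common multiple is at least $2^m$ (Nair [11]). By Theorem 5 the rank is $\Omega(m/k)$, which is at least $\theta_q^ke^{-O(\sqrt k)}$. ∎

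We can now combine the two bounds.

**Theorem 7** *Fix a prime power $q$. Consider all models* **M1**, *in any number of variables, with $G\cong\mathbb Z_q^k$. Let $T(k)$ be their greatest depth and $R(k)$ their greatest Chvátal rank. Let $B(k)$ be the logarithm of the largest coefficient in any facet of their polyhedra $P_I$, the coefficients of $u$ being coprime integers. There is a constant $C$, depending only on $q$, such that for all large $k$*

$$\theta_q^{\,k}e^{-C\sqrt k}\ \le\ T(k),\ R(k),\ B(k)\ \le\ Ck^5\theta_q^{\,k}.$$

**Proof.** (i) *Upper bounds.*

First let the list $g_i$ consist of all the elements of $G$. Then $L=O(k)$ and $D=O(k^4)$. Let $\pi$ be an extreme subadditive function, scaled as in Theorem 4, so that its values are at most $W$ with $\log W=O(k\theta_q^k)$. For the objective $w_i=\pi(g_i)$ we have $\varphi_w=\pi$. By Theorem 3 the inequality

$$\sum_i\pi(g_i)u_i\ge\pi(g)\tag{6}$$

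has depth $O(k^5\theta_q^k)$. The derivation carries over to any other generating list: at each stage, give $u_i$ the coefficient belonging to the element $g_i$.

Now take any list and any $w\ge0$. The function $\varphi_w$ is subadditive, so it is a non-negative combination of extreme functions. Also $\varphi_w(g_i)\le w_i$. Therefore $w\cdot u\ge\varphi_w(g)$ is a non-negative combination of the inequalities (6) and $u\ge0$. This bounds $T(k)$.

It also shows that (6) and $u\ge0$ describe $P_I$. As $P_I$ is full-dimensional, every facet is among them, so $B(k)\le\log W$. Finally $R(k)\le T(k)$, since $P^t=P_I$ once $f_t(w)=\varphi_w(g)$ for all rational $w\ge0$.

(ii) *Lower bounds.*

Theorem 6 bounds $R(k)$, and hence $T(k)$, from below. For the model of that theorem $D=O(k^4)$. Applying Theorem 3 to its facets shows that its rank is $O(k^4(B(k)+\log k))$. This gives the lower bound on $B(k)$. ∎

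The lower bound arises from a single right-hand side. It therefore still holds if a different Chvátal function is allowed for each $b$. By continuity, the objective can be chosen with $w>0$, so that the LP optimum is unique, as assumed in [20].

The upper bound gives a power saving for every fixed modulus $E\ge2$, prime power or not. If $EA^{-1}$ is integer, then $G$ has a direct factor $\mathbb Z_q^k$, with $q$ a prime power dividing $E$ and $q^k\ge\Delta^{1/E}$. In Theorem 4 we then have $s=\Delta(\theta_q/q)^k$, and the proof above gives depth $O(\Delta^{1-\epsilon})$ for some $\epsilon>0$ depending on $E$. We do not determine the exact exponent when $E$ is not a prime power.

## 2 A Numerical Example

The following model has $q=4$ and $k=1$:

$$\text{Minimise } x_1\quad\text{subject to}\quad x_1+2x_2\ge b_1,\quad x_1-2x_2\ge b_2,\quad x\in\mathbb Z^2 .$$

In the form **M2** it has $w=(\frac12,\frac12)$ and the congruence $u_1+3u_2\equiv g\pmod4$, where $g=b_2-b_1$. For $g=0,1,2,3$ the values of $\varphi_w$ are $0,\frac12,1,\frac12$.

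The admissible multipliers $(\frac34,\frac14)$ and $(\frac14,\frac34)$ give lower bounds on $x_1+x_2$ and $x_1-x_2$. Averaging these and rounding again, we obtain

$$x_1\ \ge\ \left\lceil\frac12\left\lceil\frac{3b_1+b_2}4\right\rceil+\frac12\left\lceil\frac{b_1+3b_2}4\right\rceil\right\rceil .$$

For $b_1=0$ and $b_2=0,1,2,3$ this gives $0,1,2,2$, which are the optimal values. These four cases represent all the classes of $b$, so the formula is exact for every integer $b$.

One level of rounding is not enough. For $b=(0,2)$, the only undominated cuts of the first round are $u_1+3u_2\ge2$ and $3u_1+u_2\ge2$. They leave the point $u=(\frac12,\frac12)$, at which $x_1=\frac32$. The depth is therefore exactly $2$.

## 3 A Geometrical Interpretation

The short solutions in Theorem 6 span a face of the corner polyhedron. The segment from $\bar u$ in the direction $-d$ is a spike, standing on that face and lying outside the polyhedron.

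A cutting plane parallel to the face belongs to a family of lattice hyperplanes that cross the spike, if at all, at extremely small intervals. Rounding therefore hardly moves it. A tilted cutting plane is stopped by one of the short solutions before it reaches the foot of the spike. So each round shortens the spike by a factor of at most $\mu+1$, until its length is of order $1/H$. In the other direction, Theorem 2 replaces the corners of the polyhedron by a smooth comparison function, of the kind used in convex optimisation [12], against which every round makes progress.

For a fixed modulus, then, the worst-case depth is governed by the number of digits in the facets. Many digits require many three-term relations $\pi(h)+\pi(h')=\pi(h+h')$ that cannot all be met by a few values. The cap set argument limits the number of such relations to about $\theta_q^k$, and the construction of Theorem 6 shows that this limit is essentially reached.
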